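# NECESSARY AND SUFFICIENT CONDITIONS FOR THE STRONG UNIFORM CONSISTENCY OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be the kernel estimate of a density $f$ on $\mathbf R^d$, computed from an i.i.d. sample with nonrandom bandwidths $h_n$ and any Borel probability density $K$ as kernel. We show that weak, strong and complete convergence of $\sup_x|f_n(x)-f(x)|$ to $0$ are equivalent. They hold if and only if $f$ is uniformly continuous, $h_n\to0$, $nh_n^d/\log n\to\infty$, $K$ is bounded and approximable by Riemann integrable functions in a certain capacity, and the tail of $K$ satisfies a covering condition involving $f$ and $h_n$. For uniformly continuous $f$, boundedness and the capacity condition alone decide whether some bandwidth sequence works. An explicit entropy bound implies the covering condition. When only the capacity condition is dropped, we find the almost sure limit of the essential supremum of the error.

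## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent, with distribution $\mu$ and density $f$ on $\mathbf R^d$. Given a probability density $K$ and numbers $h_n>0$, put

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad D_n=\sup_x|f_n(x)-f(x)|.$$

We ask exactly when

$$D_n\to0\quad\text{w.p. 1.}\tag{1.1}$$

Densities are finite-valued Borel functions, and are not identified when they agree almost everywhere. The suprema below are then universally measurable, and we complete the probability space. We write $\|\cdot\|$ for the maximum norm, $|A|$ for Lebesgue measure, and $Q_\rho=[-\rho,\rho]^d$.

Devroye and Wagner (1980) proved (1.1) for uniformly continuous $f$ and bounded Riemann integrable $K$ with an integrable decreasing radial majorant, under a bandwidth condition that depends on the tail of $K$. As their closing note reports, Bertrand-Retali (1978) weakened the bandwidth and tail assumptions to

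$$h_n\to0,\qquad nh_n^d/\log n\to\infty,\tag{1.2}$$

$$\int\sup_{\|u-x\|<1}K(u)\,dx<\infty.\tag{1.3}$$

A second line of work obtains rates for kernels of VC type, that is, bounded kernels whose translates and dilates have polynomial uniform $L_2$ covering numbers (Giné and Guillou (2002), Einmahl and Mason (2005)). Wu and Wu (2022) treat Riemann integrable kernels on manifolds and describe the obstacle to treating Lebesgue integrable ones. For restricted kernels, converses concerning $f$ and $h_n$ go back to Schuster (1970) and Deheuvels (1974). Here nothing is assumed in advance about $f$, $K$ or $h_n$.

Two definitions are needed. Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]^d$. For a Borel set $A$, let

$$p_m(A)=P\{\text{for some }x,\ x-U_i\in A\text{ for all }i\le m\},\qquad c(A)=\lim_m p_m(A)^{1/m}.$$

Since $p_{m+k}\le p_mp_k$, the limit exists and equals the infimum. We call $K$ *quasi-Riemann* if it is bounded and there is a bounded Borel function $R$, continuous almost everywhere, such that

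$$\lim_{\rho\to\infty}c\big(\{|K-RI_{Q_\rho}|>t\}\big)=0\qquad\text{for all }t>0.\tag{1.4}$$

Next let $K_\rho=K-KI_{Q_\rho}$. Given $n,\rho,\varepsilon$, call a finite set $S\subset\mathbf R^d$ *heavy* if

$$\sup_x\sum_{y\in S}K_\rho((x-y)/h_n)>\varepsilon nh_n^d.$$

A *cover* is a family $\mathcal W$ of finite sets such that every heavy set has a subset in $\mathcal W$. Its *cost* is $\sum_{k\ge0}n^k\mu^k(\mathcal W_k)/k!$, where $\mathcal W_k$ is the set, required to be measurable, of $k$-tuples that list a $k$-element member of $\mathcal W$. Let $w_n(\rho,\varepsilon)$ be the infimum of the costs of covers. The tail condition is:

$$\text{for every }\varepsilon>0\text{ there is a }\rho\text{ with }w_n(\rho,\varepsilon)\to0.\tag{1.5}$$

**Theorem 1.** *For any densities $f,K$ and any positive numbers $h_n$, the following are equivalent.*

(i) *$D_n\to0$ in probability.*

(ii) *$D_n\to0$ w.p. 1.*

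(iii) *$D_n\to0$ completely, that is, $\sum_nP\{D_n>\varepsilon\}<\infty$ for all $\varepsilon>0$.*

(iv) *$f$ is uniformly continuous, $K$ is quasi-Riemann, and (1.2) and (1.5) hold.*

**Remarks.** A bounded, almost everywhere continuous kernel that vanishes at infinity is quasi-Riemann, with $R=K$. Conversely, a quasi-Riemann kernel equals $R$ almost everywhere. Null sets matter, however. Countable sets have $p_2=0$, so the indicator of the irrationals in $[0,1]$ is quasi-Riemann. If the Liouville numbers are deleted from $[0,1]$ instead, $f_n$ vanishes on a dense set, by Baire's theorem.

Condition (1.5) is trivial for compactly supported kernels. It does not follow from the other conditions (see the end of Section 2), and in general it is not easy to test. The next theorem gives two situations in which no test is needed.

For bounded $G$, let $s_G(t,n)$ be the least $s$ such that, for any $y_1,\ldots,y_n$, the vectors $(G(x-y_i))_{i\le n}$, $x\in\mathbf R^d$, can be split into $s$ classes of diameter at most $t$ in the maximum norm.

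**Theorem 2.** *Let $f$ be uniformly continuous.*

(a) *There is a sequence $\{h_n\}$ for which (1.1) holds if and only if $K$ is quasi-Riemann.*

(b) *If $K\le G$ for a bounded integrable Borel function $G$ with*

$$\int_{1/n}^\infty\log s_G(t,n)\,dt=O(\log n),\tag{1.6}$$

*then (1.2) implies (1.5).*

Both earlier classes of kernels are covered. For $K$ of VC type, take $G=K$. Then $s_G(t,n)$ is bounded by a polynomial in $n/t$, and $K$ is quasi-Riemann by Lemma 4 below. Condition (1.6) also holds for

$$G=\sup_ja_jI_{B_j},\qquad\sum_ja_j|B_j|<\infty,\qquad a_j=O(1/\log j),\tag{1.7}$$

where the $B_j$ are arbitrary bounded rectangles. Indeed, only $N\le e^{C/t}$ of the $a_j$ exceed $t$. Comparing each coordinate of $x$ with $2nN$ thresholds gives $s_G(t,n)\le(4nN+1)^d$. Condition (1.3) yields (1.7) with unit cubes and summable $a_j$.

For a kernel in neither earlier class, let $K$ on the line be proportional to $2+\sum_{k\ge1}k^{-2}\cos(2^k\pi u)$ on $[0,2]$, to $1/\log j$ on $[j,j+2^{-j}]$ for $j\ge3$, and zero elsewhere. It violates (1.3). It is not of VC type, because it has $2^k$ translates separated in $L_2[0,1]$ by a multiple of $k^{-2}$. Yet (1.1) holds for every uniformly continuous $f$ under (1.2).

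We can also say by how much an irregular kernel fails. For bounded Borel $g$ define the envelopes

$$g^*(u)=\lim_{r\downarrow0}\operatorname*{ess\,sup}_{\|v-u\|<r}g(v),\qquad g_*=-(-g)^*.$$

**Theorem 3.** *Let $f$ be uniformly continuous, let $K$ be bounded, and assume (1.2) and (1.5). Then $\int K^*<\infty$, and w.p. 1*

$$\operatorname*{ess\,sup}_x|f_n(x)-f(x)|\to\sup_xf(x)\cdot\max\Big(\int K^*-1,\ 1-\int K_*\Big).$$

For the uniform kernel on a plane Jordan domain $\Omega$, for example, the limit is $\sup f\cdot|\partial\Omega|/|\Omega|$.

Links between translates and Riemann integrability were found by Talagrand (1982), for measurability of the translation map, and by Simon (2017), who showed that a closed set whose translates form a VC class has a null boundary. Lemma 1 is related to their arguments. The capacity $c$ is modelled on the shattering probabilities of Talagrand (1987). That covers govern the suprema of positive processes was conjectured by Talagrand and proved by Park and Pham (2024). Our proof of Lemma 6 adapts the truncation argument of Bednorz, Martynek and Meller (2022) for that theorem. The equivalence of (i)–(iii) parallels the $L_1$ theorem of Devroye (1983).

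## 2. Details

Write $h=h_n$, $\lambda=nh^d$, $M=\sup K$ and $B=\sup f$. Let $\mu_n$ be the empirical measure, and put

$$f_n[g](x)=\lambda^{-1}\sum_{i\le n}g((x-X_i)/h).$$

Lemmas 1–4 lead to the necessity of (1.4). Lemma 5 treats the central part of the kernel, and Lemma 6 treats its tail.

The envelope $g^*$ is upper semicontinuous, and $g\le g^*$ a.e. If $g\le k$ a.e. with $k$ upper semicontinuous, then $g^*\le k$ everywhere.

**Lemma 1.** *Let $g$ be bounded and Borel. For almost every $(y_1,\ldots,y_m)$,*

$$\Big(\sum_ig(\cdot-y_i)\Big)^*=\sum_ig^*(\cdot-y_i)\quad\text{a.e.}$$

**Proof of Lemma 1.** By induction and Fubini's theorem, it suffices to show that for bounded Borel $g,k$ and almost every $y$,

$$(g+k(\cdot-y))^*\ge g^*+k^*(\cdot-y)\quad\text{a.e.}\tag{2.1}$$

The reverse inequality is obvious. The envelopes are jointly Borel in all variables, since essential suprema are limits of $L_p$ norms.

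Fix $u$. The set $S_r=\{v:\|v-u\|<r,\ g(v)>g^*(u)-r\}$ has positive measure. Let $k_r(y)$ be the average of $k(v-y)$ over $v\in S_r$. By continuity of translation, $k_r(y)\to k(u-y)$ locally in $L_1(dy)$, hence a.e. along a sequence $r\to0$. The essential supremum of $g+k(\cdot-y)$ over the ball of radius $r$ about $u$ is at least $g^*(u)-r+k_r(y)$. By Fubini's theorem, for almost every $y$,

$$(g+k(\cdot-y))^*\ge g^*+k(\cdot-y)\quad\text{a.e.}\tag{2.2}$$

The left side is upper semicontinuous, so it dominates $(g^*+k(\cdot-y))^*$. Now apply (2.2) to the pair $(k,g^*)$ with shift $-y$, and translate by $y$. This gives (2.1). ∎

Let $A^*$ be the closed set on which $(I_A)^*=1$. It contains almost every point of $A$.

**Lemma 2.** *The set function $c$ is monotone and subadditive. For compact $F$, $c(F)\le|F|$. For Borel $A$ and any unit cube $C$, $|A^*\cap C|\le c(A)$.*

**Proof of Lemma 2.** Monotonicity is clear. With $p_0=1$,

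$$p_m(A\cup A')\le\sum_k\binom mkp_k(A)p_{m-k}(A'),$$

and $p_k(A)\le C_\delta(c(A)+\delta)^k$ for every $\delta>0$. This gives subadditivity.

In $p_m(F)$ only the points $x\in F+[0,1]^d$ matter. Replacing them by a finite $\delta$-net gives $p_m(F)\le C_\delta|F+Q_\delta|^m$, so $c(F)\le|F|$.

By Lemma 1, for almost every $x$, the envelope of $\sum_{i\le m}I_A(\cdot-U_i)$ at $x$ equals $\sum_{i\le m}I_{A^*}(x-U_i)$ w.p. 1. When the latter is $m$, the former sum takes the value $m$ somewhere. Thus $p_m(A)\ge|A^*\cap(x-[0,1]^d)|^m$ for almost every $x$, and by continuity for every $x$. ∎

We twice use the following estimate. If $I$ is a uniformly random $m$-subset of $\{1,\ldots,Lm\}$ and $S$ is a fixed $k$-subset, then

$$P\{|I\cap S|\ge k/2\}\le2^kL^{-k/2}.\tag{2.3}$$

It holds because a given $j$-set lies in $I$ with probability at most $L^{-j}$. Here $|\cdot|$ denotes cardinality for finite sets.

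**Lemma 3.** (a) *Let $T_N(A)=\max_x\sum_{i\le N}I_A(x-U_i)$. Then $\liminf_NET_N(A)/N\ge c(A)^2/34$.*

(b) *Suppose $B<\infty$, $\lambda/\log n\to\infty$ and $c(A)<\eta$. Partition $\mathbf R^d$ into cubic cells of side $h$. Let $Z_n$ be the largest number of points among $X_1,\ldots,X_n$ that lie in one cell and in one set $x-hA$. Then $\sum_nP\{Z_n>6B\eta\lambda+1\}<\infty$.*

**Proof of Lemma 3.** (a) We use the resampling idea of Frankston, Kahn, Narayanan and Park (2021). Assume $c=c(A)>0$, and let $L=\lceil16/c^2\rceil\le17/c^2$. Say that an index set $S$ *fits* if some $x$ has $x-U_i\in A$ for all $i\in S$. Choose $I$ as in (2.3), independently of the $U_i$.

Let $E$ be the event that $I$ fits and no subset of $\{1,\ldots,Lm\}\setminus I$ with more than $m/2$ elements fits. By independence,

$$P(E)\ge p_m(A)\,P\{T_{Lm}\le m/2\}.$$

Let $S$ be the lexicographically first $m$-subset that fits. It exists on $E$ and depends only on the $U_i$. On $E$ we have $|I\cap S|\ge m/2$, so $P(E)\le(c/2)^m$ by (2.3). Since $p_m\ge c^m$, it follows that $P\{T_{Lm}\le m/2\}\le2^{-m}$. As $T_N$ increases with $N$, $\liminf ET_N/N\ge1/(2L)$.

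(b) Let $m=\lceil6B\eta\lambda\rceil$. For large $n$, $p_m(A)\le\eta^m$. Summing over cells $C$ and over $(m+1)$-subsets of the sample,

$$P\{Z_n\ge m+1\}\le\sum_C\binom n{m+1}\mu(C)(Bh^d)^mp_m(A)\le n\Big(\frac{eB\eta\lambda}m\Big)^m\le n2^{-m}.$$

This is summable. ∎

For bounded Borel $g$, put

$$e_m(g)=E\sup_x\Big|m^{-1}\sum_{i\le m}g(x-U_i)-Eg(x-U_1)\Big|.$$

**Lemma 4.** *A bounded density $K$ with $\liminf_me_m(K)=0$ is quasi-Riemann.*

**Proof of Lemma 4.** Let $r_m(g)=E\sup_x|m^{-1}\sum_{i\le m}\sigma_ig(x-U_i)|$, with independent random signs $\sigma_i$. The symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give

$$e_m(g)\le2r_m(g),\qquad r_m(g)\le2e_m(g)+m^{-1/2}\sup|g|,\qquad r_m(|g|)\le2r_m(g).$$

Given $\varepsilon>0$, choose a continuous $\varphi$ of compact support with $\int|K-\varphi|<\varepsilon^3/34$. Its translates are uniformly bounded and equicontinuous, so $e_m(\varphi)\to0$. Hence $\liminf e_m(|K-\varphi|)=0$. For $A=\{|K-\varphi|>\varepsilon\}$,

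$$ET_m(A)/m\le\varepsilon^{-1}\Big(\int|K-\varphi|+e_m(|K-\varphi|)\Big).$$

Lemma 3(a) now yields $c(A)<\varepsilon$.

Outside $A^*$ we have $\varphi-\varepsilon\le K_*\le K^*\le\varphi+\varepsilon$. By Lemma 2, $A^*$ has measure less than $\varepsilon$ in each unit cube. Letting $\varepsilon\to0$ shows that $K^*=K_*$ a.e. The function $R=K^*$ is continuous wherever $K^*=K_*$, hence a.e.

Fix $t>0$ and an integer $\rho$. If $2\varepsilon<t$, then

$$\{|K-R|>t\}\cap Q_\rho\subset A\cup(A^*\cap Q_\rho).$$

By Lemma 2, $c$ of the right side is at most $(1+(2\rho)^d)\varepsilon$. So $c$ of the left side is zero. Finally, once $Q_\rho$ contains the support of $\varphi$, we have $\{K>t\}\setminus Q_\rho\subset A$. Subadditivity gives (1.4). ∎

**Lemma 5.** *Let $f$ be uniformly continuous and assume (1.2). Then $\sup_x|f_n[\psi](x)-f(x)\int\psi|\to0$ completely in each of these cases:*

(a) *$\psi$ is bounded, Borel, compactly supported and continuous a.e.;*

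(b) *$\psi=KI_{Q_\rho}$ with $K$ quasi-Riemann.*

**Proof of Lemma 5.** Part (a) is known. It rests on inequality (2.5) of Devroye and Wagner (1980): if all rectangles of diameter at most $2r$ have $\mu$-measure at most $b\le1/4$, and $n\ge\max(1/b,8b/\eta^2)$, then the probability that $|\mu_n-\mu|\ge\eta$ on some rectangle of diameter at most $r$ is at most

$$4(2n)^{2d}e^{-n\eta^2/(64b+4\eta)}+8ne^{-nb/10}.$$

Take $r$ to be a fixed multiple of $h$, $b=B(2r)^d$ and $\eta=\varepsilon h^d$. Together with the uniform continuity of $f$, this proves (a) for indicators of bounded rectangles, and so for step functions. A general $\psi$ lies between two step functions whose integrals are arbitrarily close.

For (b), we may truncate $R$ so that $0\le R\le M$. For each $t>0$, (1.4) shows that $A=\{|K-R|>t\}\cap Q_\rho$ has $c(A)=0$. Thus $K=R$ a.e. on $Q_\rho$, by Lemma 2. A translate of $-hA$ meets at most $(2\rho+2)^d$ cells, so

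$$\big|f_n[KI_{Q_\rho}]-f_n[RI_{Q_\rho}]\big|\le tf_n[I_{Q_\rho}]+M(2\rho+2)^dZ_n/\lambda.$$

By Lemma 3(b), $Z_n/\lambda\to0$ completely. Apply (a) to $RI_{Q_\rho}$ and $I_{Q_\rho}$, and let $t\to0$. ∎

**Lemma 6.** *Let $K$ be bounded and $\lambda/\log n\to\infty$. Put $\pi_n(\rho,\varepsilon)=P\{\sup_xf_n[K_\rho](x)>\varepsilon\}$. Then $\pi_n(\rho,\varepsilon)\le w_n(\rho,\varepsilon)$. Conversely, if $\pi_n(\rho,\varepsilon/68)\to0$, then $\sum_nw_n(\rho,\varepsilon)<\infty$.*

In particular, under (1.5), for every $\varepsilon$ we have $\sum_n\pi_n(\rho,\varepsilon)<\infty$ for all large $\rho$.

**Proof of Lemma 6.** If the sample is heavy, it contains a member of every cover. The union bound gives the first claim.

For the converse, put $g_x(y)=K_\rho((x-y)/h)$ and $s=\varepsilon\lambda/4$. Call a finite set $Y$ *light* if $\sum_{y\in Y}g_x(y)\le s$ for all $x$. Let $\Pi$ be a Poisson process of intensity $16n\mu$. With probability tending to one, it can be embedded in the union of 17 independent samples of size $n$. Hence $P\{\Pi\text{ is light}\}\ge1/2$ for large $n$.

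Given a finite set $Y$, call a $k$-set $T$ a *$(j,k)$-fragment for $Y$* if there are a point $x$, finite sets $J\subset S$ and a number $a\ge0$ such that

- $\sum_{y\in S}g_x(y)>4s$, $\ |J|=j$ and $T=J\setminus Y$;
- $g_x\ge a$ on $J$, and $g_x\le a$ on $S\setminus J$;
- the following inequality holds:

$$\sum_{y\in S\cap Y}\min(g_x(y),a)\ge\frac12\sum_{y\in S}\min(g_x(y),a).\tag{2.4}$$

Call it *minimal* if no subset of $T$ is a $(j',k')$-fragment for $Y$ with $(j',k')$ lexicographically smaller than $(j,k)$. Being a fragment is an analytic condition on $(T,Y)$, so being a minimal one is universally measurable. Every heavy set $S$ contains a fragment (take $a=0$, $J=S$), and therefore a minimal one. So the family $\mathcal W(Y)$ of minimal fragments for $Y$ is a cover. We establish three properties.

*If $Y$ is light, every fragment has $j>2s/M$.* The left side of (2.4) is at most $s$, and the right side exceeds $(4s-jM)/2$.

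*A minimal fragment has $k\ge j/2$.* Otherwise $|J\cap Y|>j/2$, and raising $a$ to $\min_Jg_x$ preserves (2.4). We can then delete from $J$ a point at which this minimum is attained. This produces a fragment inside $T$ with a smaller $j$.

*For any finite set $Z$, at most $\binom jk$ sets $T\subset Z$ are minimal $(j,k)$-fragments for $Z\setminus T$.* Fix one such set $T_1$, with its data $x,S,J,a$. Then $J\subset Z$. Let $T_2$ be another. Every point of $T_1$ has truncated weight $\min(g_x,a)$ equal to $a$, which is the largest possible value. Removing $T_2$ from $Z$ therefore loses no more truncated weight than removing $T_1$. Thus (2.4) holds with the same data and $Y=Z\setminus T_2$, and $J\cap T_2$ is a $(j,|J\cap T_2|)$-fragment for $Z\setminus T_2$. Minimality forces $T_2\subset J$, which proves the bound.

The Mecke formula (Last and Penrose (2018), Chapter 4) states that, for $H\ge0$,

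$$E\sum_{T\subset\Pi,\ |T|=k}H(T,\Pi\setminus T)=\frac{(16n)^k}{k!}\int EH(\{y_1,\ldots,y_k\},\Pi)\,d\mu^k.$$

Let $H(T,Y)$ be the indicator that $Y$ is light and $T$ is a minimal $(j,k)$-fragment for $Y$. Summing over $j$ and $k$ and using the three properties,

$$E\big[\operatorname{cost}\mathcal W(\Pi);\ \Pi\text{ light}\big]\le\sum_{j>2s/M}\ \sum_{k\ge j/2}\binom jk16^{-k}\le2\cdot4^{-s/M}.$$

Hence $w_n(\rho,\varepsilon)\le4\cdot4^{-\varepsilon\lambda/(4M)}$ for large $n$, which is summable. For the remaining $n$, the cover $\{\emptyset\}$ shows that $w_n\le1$. ∎

**Proof of Theorem 1.** Assume (iv). For every $\rho$,

$$D_n\le\sup_x\Big|f_n[KI_{Q_\rho}]-f\int_{Q_\rho}K\Big|+B\int K_\rho+\sup_xf_n[K_\rho].$$

Lemmas 5 and 6, with $\rho$ large, give (iii). Clearly (iii) implies (ii), and (ii) implies (i). We now assume (i) and derive (iv) in five steps.

*Step 1: $K$ and $f$ are bounded.* Fix $n$ with $P\{D_n\le1\}>7/8$. Replace $X_1$ by an independent copy $X_1'$ and compare the two estimates. With probability above $3/4$,

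$$\sup_u|K(u)-K(u+W)|\le2\lambda,\qquad W=(X_1-X_1')/h.$$

The vector $W$ has a density, and $|\{K>t\}|\le1/t$. So there is a $t$ with $P\{K(u+W)>t\}<1/2$ for all $u$. It follows that $K\le2\lambda+t$, and then $f\le Mh^{-d}+1$.

*Step 2: $h\to0$, $\lambda\to\infty$, and $f$ is uniformly continuous.* We have $\int|f_n-f|\le2\int\min(f,D_n)\to0$ in probability. Devroye (1983) proved that, when $K$ is a density, $L_1$ convergence in probability forces $h\to0$ and $\lambda\to\infty$. Since $\operatorname{Var}f_n(x)\le MB/\lambda$ for all $x$, (i) and Chebyshev's inequality give

$$\sup_x|Ef_n(x)-f(x)|\to0.\tag{2.5}$$

Each $Ef_n$ is the convolution of an integrable function with a bounded one, so it is uniformly continuous. Therefore $f$ is too. Fix a cube $C_0$ on which $f\ge\beta>0$.

*Step 3: $\lambda/\log n\to\infty$.* We use the second moment method for many alternatives (Tsybakov (2009), Chapter 2). Suppose that $\lambda\le C\log n$ along a subsequence, and restrict $n$ to it. Choose $t>0$ and a bounded set $A\subset\{K>t\}$ with $|A|>0$. There are points $x_1,\ldots,x_J$, with $J$ at least a constant multiple of $h^{-d}$, for which the sets $x_j-hA$ are disjoint and lie in $C_0$. Let $u_j$ be the uniform density on $x_j-hA$, and put

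$$g_j=(1-\eta)f+\eta u_j,\qquad\eta=\delta h^d,\qquad\delta^2=\beta|A|/(2C).$$

We have $\int g_jg_k/f=1+\eta^2(\int u_ju_k/f-1)$. So the likelihood ratio $\Lambda=J^{-1}\sum_j\prod_{i\le n}(g_j/f)(X_i)$ satisfies

$$E\Lambda^2\le1+J^{-1}\exp\big(\delta^2\lambda/(\beta|A|)\big)\le1+\sqrt n/J\to1.$$

If the sample is drawn from $g_j$, then by (2.5) the mean of $f_n(x_j)$ is at least $f(x_j)+\delta t-o(1)$. Its variance is at most $M(B+\delta/|A|)/\lambda$. The probability under $g_j$ that $\sup|f_n-f|>\delta t/2$ therefore tends to one, uniformly in $j$. Averaging over $j$ gives $E[\Lambda;\,D_n>\delta t/2]\to1$. By the Cauchy–Schwarz inequality, this contradicts (i).

*Step 4: $K$ is quasi-Riemann.* For large $n$, choose a cube $z+h[0,1]^d\subset C_0$. Write $f$ as a mixture in which the uniform density on this cube has weight $\beta h^d$, and generate the sample with independent component labels. With probability tending to one, at least $m=\lfloor\beta\lambda/2\rfloor$ observations come from the uniform component. On that event write the first $m$ of them as $z+hU_i$, and replace them by independent copies $z+hU_i'$.

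The new sample has the original distribution. If $D_n'$ is its error, then on that event

$$\sup_x\Big|\frac1m\sum_{i\le m}\big(K(x-U_i)-K(x-U_i')\big)\Big|\le\frac\lambda m(D_n+D_n').$$

The left side is bounded by $M$ and tends to zero in probability, so its mean tends to zero. By Jensen's inequality this mean is at least $e_m(K)$. Lemma 4 applies.

*Step 5: (1.5) holds.* Since $f_n[K_\rho]=f_n-f_n[KI_{Q_\rho}]$, (i) and Lemma 5(b) show that $\sup_xf_n[K_\rho]\to B\int K_\rho$ in probability. Choose $\rho$ with $B\int K_\rho<\varepsilon/68$ and apply Lemma 6. ∎

**Proof of Theorem 2.** (a) Necessity is part of Theorem 1. For sufficiency, first hold $h$ fixed, and take $0\le R\le M$. Given $\eta>0$, choose $J$ cells whose union has $\mu$-measure above $1-\eta$. By (1.4) there is a $\rho$ such that $\psi=RI_{Q_\rho}$ and $A=\{|K-\psi|>\eta/J\}$ satisfy $c(A)<\eta/J$. Lemma 3(b) gives, w.p. 1,

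$$\limsup_n\sup_x\mu_n(x-hA)\le\eta+6Bh^d\eta.$$

Since $|K-\psi|\le\eta+MI_A$, we obtain $\limsup_n\sup_x|f_n-f_n[\psi]|\le C\eta$ w.p. 1, with $C$ depending only on $h,M,B$. By the strong law at each $x$, the same bound holds for $|Ef_n-Ef_n[\psi]|$.

Also $\sup_x|f_n[\psi]-Ef_n[\psi]|\to0$ w.p. 1. This follows by bracketing $\psi$ with step functions and using the Glivenko–Cantelli theorem for rectangles. As $\eta$ is arbitrary, $\sup_x|f_n-Ef_n|\to0$ w.p. 1 for each fixed $h$.

By uniform continuity, there is an $h^{(k)}$ whose bias is uniformly below $1/k$. Choose increasing $n_k$ such that, with the fixed bandwidth $h^{(k)}$, $P\{\sup_{n\ge n_k}D_n>2/k\}\le2^{-k}$. Set $h_n=h^{(k)}$ for $n_k\le n<n_{k+1}$. The Borel–Cantelli lemma gives (1.1).

(b) Let $g=G-GI_{Q_\rho}$ and $g_x(y)=g((x-y)/h)$. Then $s_g(t,n)\le(4n+1)^ds_G(t,n)$, and $s_g(t,n)=1$ for $t\ge\sup G$. So $g$ also satisfies (1.6). For $t>0$ put

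$$V_t(x)=\sum_{i\le n}I_{[g_x(X_i)>2t]},\qquad b_t=B\lambda\,|\{g>t\}|,\qquad q_t=\log_2\big(n^3s_g(t,16n)\big).$$

We claim that

$$P\Big\{\sup_xV_t(x)>30b_t+q_t\Big\}\le2n^{-3}.\tag{2.6}$$

The proof is a symmetrization in the manner of Vapnik and Chervonenkis (1971). Add $15n$ further observations. For fixed $x$, the expected number of them with $g_x>t$ is at most $15b_t$. By Markov's inequality, the left side of (2.6) is at most $2P(E)$, where $E$ is the event that some $x$ has $V_t(x)>q_t$ and at most $V_t(x)$ new observations with $g_x>t$.

Fix the $16n$ points, and split the vectors $(g_x(X_i))_{i\le16n}$ into $s_g(t,16n)$ classes of diameter at most $t$. To each class assign the set $S$ of indices at which some vector of the class exceeds $2t$. Every vector of the class exceeds $t$ on $S$. On $E$, one of these sets has more than $q_t$ elements, at least half of them in $\{1,\ldots,n\}$. Permuting the points at random and using (2.3) with $L=16$, we get $P(E)\le s_g(t,16n)2^{-q_t}=n^{-3}$. This proves (2.6).

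Now let $t_k=2^k/n$ for $k\ge1$. Only $O(\log n)$ of these numbers are below $\sup G$, and the following sums are restricted to them. We have

$$g\le4/n+\sum_k2t_kI_{[g>2t_k]}.$$

Moreover $\sum_kt_kF(t_k)\le2\int_{1/n}^\infty F$ for nonincreasing $F\ge0$. By (2.6) and (1.6), with probability tending to one,

$$\sup_x\sum_{i\le n}g_x(X_i)\le4+\sum_k2t_k(30b_{t_k}+q_{t_k})\le120B\lambda\int g+O(\log n).$$

Since $K_\rho\le g$, and $\int g\to0$ as $\rho\to\infty$, we have $\pi_n(\rho,\varepsilon/68)\to0$ for large $\rho$. Lemma 6 gives (1.5). ∎

**Proof of Theorem 3.** By Lemma 1, w.p. 1 we have $(f_n)^*=f_n[K^*]$ a.e. for every $n$. As $f$ is continuous, for each cube $S$,

$$\operatorname*{ess\,sup}(f_n-f)\ge\frac1{|S|}\int_S(f_n[K^*]-f)=\frac1{|S|}\Big(\int K^*(u)\mu_n(S-hu)\,du-\mu(S)\Big).$$

By the Glivenko–Cantelli theorem, w.p. 1, $\mu_n(S-hu)\to\mu(S)$ for all $u$ and $S$. Apply Fatou's lemma, and choose $S$ with $\mu(S)/|S|$ close to $B$. This gives

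$$\liminf_n\operatorname*{ess\,sup}(f_n-f)\ge B\Big(\int K^*-1\Big).\tag{2.7}$$

The same argument for $-K$, with dominated convergence in place of Fatou's lemma, gives

$$\liminf_n\operatorname*{ess\,sup}(f-f_n)\ge B\Big(1-\int K_*\Big).$$

For the upper bounds, fix $\varepsilon>0$. By Lemma 6, there is a $\rho$ such that $\sup_xf_n[K_\rho]\le\varepsilon$ eventually, w.p. 1. By semicontinuity there are continuous, compactly supported functions $\varphi\ge K^*I_{Q_\rho}$ and $\psi\le K_*$ with

$$\int\varphi\le\int_{Q_\rho}K^*+\varepsilon,\qquad\int\psi\ge\int K_*-\varepsilon.$$

Then $f_n[\psi]\le f_n\le f_n[\varphi]+f_n[K_\rho]$ a.e. By Lemma 5(a), w.p. 1,

$$\limsup_n\operatorname*{ess\,sup}(f_n-f)\le B\Big(\int\varphi-1\Big)_++\varepsilon,$$

$$\limsup_n\operatorname*{ess\,sup}(f-f_n)\le B\Big(1-\int\psi\Big).$$

The first bound is finite, so (2.7) shows that $\int K^*<\infty$. Since $\int K_*\le1\le\int K^*$, letting $\varepsilon\to0$ completes the proof. ∎

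**Remark.** Condition (1.5) cannot be omitted from Theorem 1. Let $\{h_n\}$ satisfy (1.2), and let $f$ be continuous and supported in $[0,1]^d$. For each $j$, take a dense open set $O_j$ with $|O_j|<2^{-j}$. For any finite set $\{y_i\}$, some $x$ has $x-y_i\in O_j$ for all $i$. By compactness, a finite union $A_j\subset O_j$ of open cubes has this property for all $j$-tuples from $[0,1/h_j]^d$. Let

$$K=\kappa\sum_jh_j^dI_{z_j+A_j},$$

where $\kappa$ normalizes $K$. Choose the $z_j$ so that the sets $z_j+A_j$ are disjoint, recede to infinity, and avoid $Q_{1/h_j}$. This kernel is bounded, continuous a.e. and vanishes at infinity, so it is quasi-Riemann. However, w.p. 1, for every $n$ there is an $x\notin[0,1]^d$ with $f_n(x)=\kappa$.
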